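# On a 24-point constellation with lower symbol error probability than the 24-cell

Claude

*Autonomous unpublished manuscript*

*Abstract*—An explicit equal-energy constellation of 24 points in four dimensions, taken from a family of Cohn, Conway, Elkies, and Kumar, is compared with the 24-cell for equiprobable symbols and maximum likelihood detection in Gaussian noise. The two symbol error probabilities are proved to cross at exactly one positive signal-to-noise ratio, which exceeds $E_s/N_0=10$ dB. Below it, the 24-cell is worse. In Rayleigh fading that is constant over each symbol and known to the receiver, the 24-cell is worse at every average signal-to-noise ratio. In the low signal-to-noise limit, the largest gain of an equal-energy 24-point constellation in four dimensions over the 24-cell lies between 0.0048 and 0.036 dB.

## I. INTRODUCTION

THE 24 VERTICES of the 24-cell form a classical four-dimensional signal constellation [1]. Agrell and Karlsson [2] found its exact symbol error probability (SEP) in additive white Gaussian noise (AWGN). De Laat, Leijenhorst, and de Muinck Keizer [3] have since proved that it is, up to isometry, the only set of 24 unit vectors in $\mathbb R^4$ with minimum distance at least 1. Every other fixed equal-energy constellation of this size and dimension therefore loses to it at sufficiently high signal-to-noise ratio (SNR). It is natural to ask whether the expression in [2] is the least possible SEP at every SNR.

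For several regular polytopes the corresponding answer is known. The tetrahedron, octahedron, and icosahedron are optimal among equal-energy three-dimensional constellations of their sizes at every SNR [4], [5], and Mulgund [6] recently proved the optimality of the regular simplex in all dimensions. The dodecahedron, the 120-cell, and the $n$-cubes with $n\ge3$ do not maximize the minimum distance (see [7]), so they lose at high SNR. For other parameters, where optimal packings are not unique, Zlatanov [8] showed that SNR-dependent constellations can beat all optimal packings.

In this paper, we show that the 24-cell is not optimal at any SNR up to $E_s/N_0=10$ dB, nor at any average SNR in Rayleigh fading. A single constellation beats it in all these cases. Consequently, no equal-energy 24-point constellation in four dimensions is optimal at all SNRs. We also find that the 24-cell does not have the largest mean width among polytopes with 24 vertices inscribed in the unit sphere of $\mathbb R^4$. To our knowledge, no equal-energy constellation was previously known to beat the 24-cell in SEP or in mean width. The energy gain at low SNR is small, and Sec. VII shows that it has to be.

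The closest earlier work is by Cohn, Conway, Elkies, and Kumar [7], and our constellation belongs to their one-parameter family $C_\theta$. They proved that some member of this family has lower pair energy than the 24-cell, for the potential $(1+t)^k$ of the inner product $t$, exactly when the integer $k$ satisfies $8\le k\le13$. The 24-cell is thus unbeaten by this family for both soft and steep potentials. The SEP is not a pair energy, and it behaves differently, since the advantage persists down to zero SNR.

The proof compares the fractions of the sphere covered by caps around the two constellations. We determine two moments and the sign pattern of the difference, and these suffice to compare the SEPs. No simulation or numerical quadrature is involved, and the decimals below can be reproduced on a calculator.

## II. ERROR PROBABILITY AND CAP COVERAGE

A *constellation* is here a set $\mathcal X$ of 24 unit vectors in $\mathbb R^4$. As in [2], $\gamma=E_s/N_0$, where $E_s$ is the symbol energy and $N_0/2$ is the noise variance per dimension. With $\lambda\triangleq\sqrt{2\gamma}$, the rescaled received vector is $\lambda v+Z$, where $v$ is uniform on $\mathcal X$ and $Z$ is standard Gaussian. The SEP $P$ is that of the maximum likelihood detector, averaged over $v$.

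Let $h(z)\triangleq\max_{v\in\mathcal X}\langle v,z\rangle$. Integrating the largest of the 24 likelihoods gives the well-known identity [9]

$$1-P=\tfrac1{24}\exp(-\lambda^2/2)\,\mathbb E\exp(\lambda h(Z)).\tag{1}$$

Write $Z=RU$, where $U$ is uniform on the unit sphere and the independent radius $R$ has density $\frac12r^3\exp(-r^2/2)$. The *coverage*

$$\mu(t)\triangleq\Pr\{h(U)\ge t\}$$

is the fraction of the sphere within angle $\arccos t$ of $\mathcal X$.

We compare the constellation $\mathcal C$ of Sec. III with the 24-cell. Their SEPs are denoted by $P_{\mathcal C}$ and $P_{24}$. The prefix $\Delta$ means the value for $\mathcal C$ minus the value for the 24-cell, and $D\triangleq\Delta\mu$. Since $h\ge0$ for both constellations, (1) yields

$$P_{24}-P_{\mathcal C}=\frac{\lambda}{24}\exp(-\lambda^2/2)\int_0^1K(\lambda t)D(t)\,dt,\tag{2}$$

where $K(y)\triangleq\mathbb E[R\exp(yR)]$. Extending the integral over $r$ to the real line shows that

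$$K(y)=\sqrt{\pi/2}\,(y^4+6y^2+3)\exp(y^2/2)-K(-y),\tag{3}$$

where $0<K(-y)\le K(0)=\frac34\sqrt{2\pi}$ for $y\ge0$.

The letters $v,e,f,T$ denote a vertex, an edge, a two-dimensional face, and a facet of the convex hull of $\mathcal X$. The circumcenter $o_F$ of a proper face $F$ is the point of its affine hull nearest to the origin. Thus

$$\langle o_F,o_G\rangle=\|o_G\|^2,\qquad \|o_F-o_G\|^2=\|o_F\|^2-\|o_G\|^2\qquad(F\subseteq G).\tag{4}$$

We define $x_F\triangleq\|o_F\|^{-2}-1$. If $F$ has circumradius $\rho$, then $x_F=\rho^2/(1-\rho^2)$. We call $\mathcal X$ *well centered* if the origin is interior to its convex hull and each $o_F$ is in the relative interior of $F$. A *chain* is a triple $e\subset f\subset T$.

The 24-cell is well centered. It has 96 unit edges, 96 triangles, 24 octahedral facets, and 576 chains, with $x_e=1/3$, $x_f=1/2$, and $x_T=1$.

## III. THE CONSTELLATION

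Identify $\mathbb R^4$ with $\mathbb C^2$, and let

$$\omega=\exp(2\pi\mathrm i/3),\qquad s=\frac9{16},\qquad c=\sqrt{1-s^2}=\frac{5\sqrt7}{16}.$$

The constellation $\mathcal C$ consists of the $3+3+9+9$ vectors

$$a_i=(\omega^i,0),\quad b_j=(0,\omega^j),\quad p_{ij}=(s\omega^i,-c\omega^j),\quad q_{ij}=(-c\omega^i,s\omega^j),$$

with $i,j\in\{0,1,2\}$. It is the code $C_\theta$ of [7] with $\sin\theta=s$ and $\cos\theta=-c$. Permuting the values of $i$, permuting the values of $j$, and exchanging the two complex coordinates generate a group of 72 symmetries.

*Lemma 1:* The facets, triangles, and edges of the convex hull of $\mathcal C$ are the images under this group of those in Tabs. I–III. The constellation is well centered.

**TABLE I.** Facets. Here $\eta=(1-s)/c\approx0.529$, $\xi=(1-s\eta/2)/c\approx1.029$, and $\zeta=1/(s+2c)\approx0.451$.

| Type | Vertices | Number | $(\alpha_i)$ | $(\alpha'_j)$ | $x_T$ |
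|---|---|---|---|---|---|
| $T_1$ | $a_0q_{10}q_{11}q_{12}$ | 12 | $(1,-1/c,1/c-1)$ | $(0,0,0)$ | 0.671161 |
| $T_2$ | $a_0p_{00}q_{11}q_{12}$ | 36 | $(1,-\xi,\xi-1)$ | $(-\eta,\eta/2,\eta/2)$ | 0.653808 |
| $T_3$ | $p_{00}p_{20}q_{11}q_{12}$ | 9 | $(\zeta,-2\zeta,\zeta)$ | $(-2\zeta,\zeta,\zeta)$ | 0.628971 |
| $T_4$ | $a_0b_1p_{00}q_{11}$ | 36 | $(1,-\eta,\eta-1)$ | $(-\eta,1,\eta-1)$ | 1.002266 |

**TABLE II.** Triangles. The angle $\beta_f$ is defined in Sec. IV.

| Type | Vertices | Number | Facets | $x_f$ | Area $A_f$ | $\beta_f$ |
|---|---|---|---|---|---|---|
| $qqq$ | $q_{10}q_{11}q_{12}$ | 6 | $T_1,T_1$ | 0.462857 | 0.41102378 | 0.72166395 |
| $pqq$ | $p_{00}q_{11}q_{12}$ | 36 | $T_2,T_3$ | 0.523692 | 0.44448580 | 0.54135176 |
| $apq$ | $a_0p_{00}q_{11}$ | 72 | $T_2,T_4$ | 0.535533 | 0.44363847 | 0.77457828 |
| $aqq$ | $a_0q_{11}q_{12}$ | 36 | $T_1,T_2$ | 0.581451 | 0.47126743 | 0.44454048 |
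| $abp$ | $a_0b_1p_{00}$ | 36 | $T_4,T_4$ | 1.001133 | 0.50645126 | 0.04757972 |

**TABLE III.** Edges, of length $\ell_e$. The edge $b_1p_{00}$ has type $aq$. The angle $\Omega_e$ is defined in Sec. IV.

| Type | Vertices | Number | Facets | $\ell_e^2$ | $x_e$ | $\Omega_e$ |
|---|---|---|---|---|---|---|
| $ap$ | $a_0p_{00}$ | 18 | $2T_2,4T_4$ | $2-2s$ | 0.28 | 0.70268175 |
| $qq$ | $q_{11}q_{12}$ | 18 | $2T_1,2T_2,T_3$ | $3s^2$ | 0.311140 | 0.52485236 |
| $pq$ | $p_{00}q_{11}$ | 36 | $2T_2,T_3,T_4$ | $2-2sc$ | 0.365119 | 0.45033606 |
| $aq$ | $a_0q_{11}$ | 36 | $T_1,2T_2,2T_4$ | $2-c$ | 0.415029 | 0.38775224 |
| $ab$ | $a_0b_1$ | 9 | $4T_4$ | 2 | 1 | 0.00226468 |

*Proof:* Two triples, each with sum zero, determine a vector $n$ through $\alpha_i=\langle n,a_i\rangle$ and $\alpha'_j=\langle n,b_j\rangle$. Then

$$\langle n,p_{ij}\rangle=s\alpha_i-c\alpha'_j,\qquad\langle n,q_{ij}\rangle=s\alpha'_j-c\alpha_i,\qquad\|n\|^2=\tfrac23\Big(\sum\alpha_i^2+\sum\alpha_j'^2\Big).$$

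In each row of Tab. I, these formulas give $\langle n,v\rangle=1$ at the four listed vertices and $\langle n,v\rangle<1$ at the other twenty. The four vertices therefore span a facet, with $o_T=n/\|n\|^2$ and $x_T=\|n\|^2-1$.

Each triangle of these tetrahedra is equivalent to one in Tab. II. The representatives of types $pqq$, $apq$, and $aqq$ lie in two rows of Tab. I. The triangle $q_{10}q_{11}q_{12}$ forms a facet of type $T_1$ with both $a_0$ and $a_2$, and $a_0b_1p_{00}$ forms one of type $T_4$ with both $q_{11}$ and $q_{21}$. The list of facets is thus closed under adjacency. The adjacency graph of the facets of a polytope is connected, so the list is complete. In particular, the origin is an interior point.

All triangles are acute, since $\ell_e^2\in[0.875,1.174]$ except for type $ab$, and $(2-2s)+(2-c)>2$. Finally, the coefficients of $n$ in the basis of the listed vertices are, to three decimals,

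$$(.527,.381,.381,.381),\quad(.450,.350,.427,.427),\quad(.407,.407,.407,.407),\quad(.954,.954,.047,.047).$$

They are positive, so each $o_T$ is interior to $T$. □

## IV. MOMENTS OF THE COVERAGE DIFFERENCE

Define

$$d_k\triangleq\int_0^1t^kD(t)\,dt=\frac{\Delta\,\mathbb E[h(U)^{k+1}]}{k+1}.$$

*Lemma 2:* We have $4.99\cdot10^{-4}<d_0<5\cdot10^{-4}$ and $d_1>3.921\cdot10^{-4}$.

*Proof:* Let $\Omega_e$ be the solid angle of the three-dimensional normal cone $N_e$ at $e$, and let $\beta_f$ be the angle of the two-dimensional normal cone $N_f$ at $f$. Set

$$\Sigma_1=\sum_e\ell_e\Omega_e,\qquad\Sigma_2=\sum_fA_f\beta_f.$$

These sums are multiples of the first two intrinsic volumes. We relate them to $h$ by standard Gaussian integration by parts.

The function $h$ is homogeneous and piecewise linear, $\|\nabla h\|=1$ almost everywhere, and its distributional Laplacian is the measure with density $\ell_e$ on each $N_e$. Integrating $h=\langle z,\nabla h\rangle$ and $h^2=\langle z,h\nabla h\rangle$ by parts gives

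$$\mathbb Eh(Z)=\frac{\Sigma_1}{4\pi\sqrt{2\pi}},\qquad \mathbb E[h(Z)^2]=1+\sum_e\frac{\ell_e}{\sqrt{2\pi}}\int_{N_e}\langle o_e,z\rangle\phi_3(z)\,dz,$$

where $\phi_3$ is the standard Gaussian density in the span of $N_e$. The first identity is Sudakov's formula [10].

The sides of $N_e$ are the cones $N_f$ with $f\supset e$, with outer normals $o_f-o_e$. By the divergence theorem and (4), the last integral equals $(2\pi)^{-3/2}\sum_{f\supset e}\|o_e-o_f\|\beta_f$. Moreover, $\sum_{e\subset f}\ell_e\|o_e-o_f\|=2A_f$. Dividing by $\mathbb ER=\frac34\sqrt{2\pi}$ and $\mathbb E[R^2]=4$, we obtain

$$\mathbb Eh(U)=\frac{\Sigma_1}{6\pi^2},\qquad\mathbb E[h(U)^2]=\frac14+\frac{\Sigma_2}{8\pi^2}.\tag{5}$$

The area of a convex spherical polygon is $2\pi$ minus the perimeter of its polar. Hence $\Omega_e$ is $2\pi$ minus the dihedral angles at $e$ of the facets containing $e$. Splitting the angles at the circumcenters yields

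$$\Omega_e=2\pi-\sum_{f,T:\,e\subset f\subset T}\arctan\frac{\|o_f-o_T\|}{\|o_e-o_f\|},\qquad\beta_f=\sum_{T\supset f}\arccos\frac{\|o_T\|}{\|o_f\|}.$$

Evaluated from the exact coordinates, these expressions give the last columns of Tabs. II and III. For $\mathcal C$, the sums are

$$\Sigma_1\approx52.953022,\qquad\Sigma_2\approx43.593110.$$

For the 24-cell,

$$\Sigma_1=96\big(2\pi-3\arccos(-\tfrac13)\big)\approx52.923417,\qquad\Sigma_2=96\cdot\frac{\sqrt3}4\cdot\frac\pi3\approx43.531185.$$

Thus $d_0=\Delta\Sigma_1/(6\pi^2)\approx4.9993\cdot10^{-4}$ and $d_1=\Delta\Sigma_2/(16\pi^2)\approx3.9214\cdot10^{-4}$. □

## V. SIGN OF THE COVERAGE DIFFERENCE

By (2), the inequality $d_0>0$ already shows that $\mathcal C$ is better at sufficiently low SNR. To go further, we need the shape of $D$. We use the variables $t=\cos r$ and $x=\tan^2r$ interchangeably, and write $y_+=\max\{y,0\}$.

For each chain, let

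$$\psi_{efT}(x)\triangleq\arctan\sqrt{\frac{x_T-x_f}{x_f-x_e}}-\arctan\sqrt{\frac{(x-x_f)_+}{x_f-x_e}}$$

for $x_e<x<x_T$, and let $\psi_{efT}(x)=0$ otherwise. Define

$$W(x)\triangleq\frac1{2\pi}\sum_{\text{chains}}\sqrt{x_e}\,\psi_{efT}(x),\qquad S(x)\triangleq\int_x^\infty\frac{W(y)}{2y^{3/2}}\,dy.\tag{6}$$

The next lemma applies the classical dissection into orthoschemes [11].

*Lemma 3:* For a well-centered constellation, $S(0)=24$ and

$$\mu(t)=\frac1\pi\int_0^x\frac{\sqrt y}{(1+y)^2}S(y)\,dy.\tag{7}$$

Apart from an upward jump of $\sqrt{x_e}$ at $x_e$ for each edge $e$, the function $W$ is continuous and nonincreasing.

*Proof:* The cones spanned by $v,o_e,o_f,o_T$, for $v\in e\subset f\subset T$, subdivide $\mathbb R^4$. Define a function to be $\langle v,z\rangle$ on each such cone. It is continuous by (4). Two adjacent cones either have the same $v$, or are separated by the bisector of their vertices $v,v'$, each lying on the side of its own vertex. The function is therefore convex across every wall, and hence convex. It is thus the maximum of its linear pieces, which is $h$.

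The central projection $z\mapsto u=z/\langle v,z\rangle-v$ takes such a cone to a tetrahedron with vertices $0,u_e,u_f,u_T$, where $u_F=o_F/\|o_F\|^2-v$. By (4), $\langle u_F,u_G\rangle=x_F$ for $F\subseteq G$. The tetrahedron is therefore a pyramid of height $\sqrt{x_e}$, with foot $u_e$, over a right triangle with legs $\|u_f-u_e\|=\sqrt{x_f-x_e}$ and $\|u_T-u_f\|=\sqrt{x_T-x_f}$.

The points of this triangle with $\|u\|^2=y$ form an arc of angle $\psi_{efT}(y)$ about $u_e$. Seen from 0, the strip between $y$ and $y+dy$ has solid angle $\sqrt{x_e}\,\psi_{efT}(y)\,dy/(2y^{3/2})$. Each chain occurs with two vertices $v$. Hence $S(x)$ is the sum, over all the tetrahedra, of the fractions of the sphere $\|u\|^2=x$ that they contain. In particular, $S(0)=24$.

Under the projection, $h=(1+\|u\|^2)^{-1/2}$ on the unit sphere, and the law of $U$ has density $(1+\|u\|^2)^{-2}/(2\pi^2)$. This gives (7). The size of the jumps follows because the angles of the right triangles around $u_e$ add up to $2\pi$. □

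*Lemma 4:* The function $D$ has the following properties.

(a) There are $0<\tau_1<\tau_2<1$ such that $D\ge0$ on $[\tau_1,\tau_2]$ and $D\le0$ elsewhere.

(b) $D=0$ outside $[0.706,t_1]$, $D\ge-3.3\cdot10^{-4}$ on $[0.706,0.772]$, $D\ge0$ on $[0.772,t_{11}]$, and $D\ge-m_j$ on $[t_{j+1},t_j]$, with $t_j$ and $m_j$ as in Tab. IV.

(c) $D\le0$ on $[\cos30^\circ,1]$, and $D$ is not identically zero there.

**TABLE IV.** Bounds on $D$. The last two columns are upper bounds used in Sec. VI.

| $j$ | $r_j$ | $t_j=\cos r_j$ | $10^3m_j$ | $\varphi_1(t_j)$ | $\varphi_2(t_j)$ |
|---|---|---|---|---|---|
| 1 | 27.88° | 0.883929 | 0.36 | 3.07 | 4.19 |
| 2 | 28.5° | 0.878817 | 1.18 | 2.57 | 3.35 |
| 3 | 29° | 0.874620 | 2.62 | 2.21 | 2.78 |
| 4 | 29.5° | 0.870356 | 5.04 | 1.89 | 2.30 |
| 5 | 30° | 0.866025 | 7.14 | 1.60 | 1.89 |
| 6 | 30.5° | 0.861629 | 7.60 | 1.34 | 1.53 |
| 7 | 31° | 0.857167 | 7.54 | 1.10 | 1.24 |
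| 8 | 31.5° | 0.852640 | 6.46 | 0.90 | 0.98 |
| 9 | 32° | 0.848048 | 4.61 | 0.72 | 0.77 |
| 10 | 32.5° | 0.843391 | 2.01 | 0.57 | 0.59 |
| 11 | 33° | 0.838671 | | | |

*Proof:* We first find the sign pattern of $\Delta W$, and then treat small and large caps.

*Sign pattern.* The function $W_{24}$ is zero for $x<1/3$ and for $x\ge1$. It takes its maximum $96/\sqrt3\approx55.43$ on $(1/3,1/2]$. Hence $\Delta W\ge0$ for $x<1/3$ and for $x>1$. On $(1/3,x_{aq})$, the jumps of $W_{\mathcal C}$ so far total less than 41.4, so $\Delta W<0$.

Just after $x_{aq}$, we have $W_{\mathcal C}>64.5$. Up to $x_{apq}$, only chains with triangles of types $qqq$ and $pqq$ reduce it. By $\arctan y\le y$, they reduce it by less than 2.22 and 5.30, respectively. Thus $\Delta W>0$ on $(x_{aq},x_{apq}]$.

For $x>1/2$, apart from finitely many points, differentiation gives

$$w(x)\triangleq-4\pi\big(x-\tfrac13\big)\sqrt{x-\tfrac12}\;W'(x)=\sum_{\text{chains}:\ x_f<x<x_T}\kappa_{ef}\,\frac{x-\frac13}{x-x_e}\sqrt{\frac{x-\frac12}{x-x_f}},\tag{8}$$

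where $\kappa_{ef}=\sqrt{x_e(x_f-x_e)}$. For the 24-cell, $w=96\sqrt2\approx135.76$ on $(1/2,1)$. For $\mathcal C$, the coefficients of the three edges of each relevant triangle are as follows.

| $f$ | $\kappa_{ef}$ and type of $e$ |
|---|---|
| $qqq$ | 0.21727 ($qq$, three times) |
| $pqq$ | 0.25716 ($qq$), 0.24062 ($pq$, twice) |
| $apq$ | 0.26749 ($ap$), 0.24944 ($pq$), 0.22363 ($aq$) |
| $aqq$ | 0.29001 ($qq$), 0.26281 ($aq$, twice) |

Each of the two quotients in (8) is monotonic in $x$ and tends to 1.

Let $x_{apq}<x<x_{T_2}$, and discard the triangles of type $qqq$. The square root in (8) is then at least 1. The first quotient is at least 0.79 for type $ap$, at least 0.9 for $qq$, and at least 1 for $pq$ and $aq$. Each pair $f\subset T$ in the sum therefore contributes more than 0.68. There are at least 216 such pairs, namely 144 of type $apq$, together with 72 of type $pqq$ if $x<x_{T_3}$ and 72 of type $aqq$ otherwise. Hence $w_{\mathcal C}>146$, and $\Delta W$ decreases on this interval.

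Now let $x_{T_2}<x<1$. The pairs in the sum are 12 of type $(qqq,T_1)$, 36 of type $(aqq,T_1)$, and 72 of type $(apq,T_4)$. Bounding each factor by the larger of 1 and its value at $x_{T_2}$ yields

$$\begin{aligned}w_{\mathcal C}\le{}&12\cdot3\cdot0.2173+36\cdot1.46\,(0.2901+2\cdot1.35\cdot0.2629)\\&+72\cdot1.15\,(0.2675+1.12\cdot0.2495+1.35\cdot0.2237)<131.\end{aligned}\tag{9}$$

Hence $\Delta W$ increases on this interval.

It follows that $\Delta W$ has the weak signs $+,-,+,-,+$ on five consecutive intervals of $x$. The function $\Delta S$ vanishes for small and for large $x$, and its derivative has the opposite signs. It therefore has the weak signs $-,+,-,+$. By (7), the same argument gives the weak signs $-,+,-$ for $D$. Moreover, $D=0$ for $x\le x_{ap}$ and for $x\ge x_{T_4}$, and so outside $0.706\le t\le t_1$. The middle interval is nondegenerate because $d_0>0$. This proves (a).

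*Small caps.* If $r\le33^\circ$, then $x<0.43$ is smaller than every $x_f$ of either constellation. With $\tan r_e=\sqrt{x_e}$, Lemma 3 gives

$$S=24-\sum_e(1-\tan r_e\cot r)_+.\tag{10}$$

Integrating as in (7), we obtain

$$D(\cos r)=96\,L(r,30^\circ)-\sum_{e\text{ of }\mathcal C}L(r,r_e),\tag{11}$$

where

$$L(r,r_e)=\frac{\tan r_e\sin^2\delta+\delta-\sin\delta\cos\delta}{\pi},\qquad\delta=(r-r_e)_+\text{ in radians}.$$

The first four edge types in Tab. III have $r_e\approx27.8856^\circ$, $29.1527^\circ$, $31.1425^\circ$, and $32.7907^\circ$. Property (c) follows at once.

By (10), $\Delta S$ is piecewise linear in $\cot r$. It is negative from $r_{ap}$ up to $r\approx30.866^\circ$ and positive from there up to $33^\circ$. Thus $-D$ increases with $r$ to its maximum, which is less than 0.0076, and then decreases. The remaining numbers $m_j$ are upper bounds on the values of $-D$ at the appropriate endpoints, computed from (11). The same formula gives $D(t_{11})>0.0012$.

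*Large caps.* For $x>x_{T_1}$, only chains in facets of type $T_4$ remain. Those with triangles of type $apq$ contribute less than 71 to $w_{\mathcal C}$, by the last term in (9). The factor $4\pi(x-\frac13)\sqrt{x-\frac12}$ is increasing and is approximately 5.924 at $x=1$. Hence $(\Delta W)'>10.8$ on $[0.68,1)$.

Just below $x=1$, the chains with triangles of type $abp$ contribute less than 0.57 to $W_{\mathcal C}$, by (6). Those of type $apq$ contribute less than $71(x_{T_4}-1)/5.92<0.03$. The jump at $x=1$ is 9. Therefore $\Delta W<9.6$ for $x>1$, and

$$\Delta W(1-z)\le0.6-10.8z,\qquad0<z\le0.32.$$

The first bound gives $\Delta S<0.012$ for $x\ge1$. The weight $1/(2y^{3/2})$ in (6) is at least 0.5 for $y\le1$, and at most 0.55 where $0.6-10.8(1-y)$ is positive. Consequently,

$$\Delta S(1-z)\le0.012+0.33z-2.7z^2,\qquad0\le z\le0.32.$$

Thus $\Delta S\le0.023$ on $[0.84,1.003]$, $\Delta S\le0$ on $[0.68,0.84]$, and $\Delta S\le-0.06$ on $[0.68,0.76]$. Beyond 1.003, it vanishes.

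Since $D=0$ for large $x$, (7) can be written as

$$-\pi D=\int_x^\infty g(y)\,\Delta S(y)\,dy,\qquad g(y)=\frac{\sqrt y}{(1+y)^2}.$$

The function $g$ decreases for $y>1/3$, and $g(0.84)<0.271$. For $x\ge0.68$, we obtain

$$-D\le0.271\cdot0.023\cdot0.163/\pi<3.3\cdot10^{-4}.$$

At $x=0.68$, where $t\approx0.7715$,

$$-\pi D\le g(0.84)\,(0.023\cdot0.163-0.06\cdot0.08)<0.$$

Hence $D$ is positive both at this point and at $t_{11}$. By (a), it is nonnegative between them, which completes the proof of (b). □

## VI. GAUSSIAN AND FADING CHANNELS

We can now compare the two error probabilities.

*Theorem 1:* There is a number $\gamma^*>10$ such that, on the AWGN channel,

$$P_{\mathcal C}(\gamma)<P_{24}(\gamma)\ \text{ for }0<\gamma<\gamma^*,\qquad P_{\mathcal C}(\gamma)>P_{24}(\gamma)\ \text{ for }\gamma>\gamma^*.$$

Furthermore,

$$\int_0^\infty\big(P_{24}(\gamma)-P_{\mathcal C}(\gamma)\big)\,d\gamma>0.\tag{12}$$

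*Proof:* We first show that there is exactly one crossing, by the argument behind Descartes' rule of signs.

Let $0<j<k$. Since $t^k$ is a strictly convex function of $t^j$, there are $B_0,B_1>0$ such that $-B_0+B_1t^j-t^k$ vanishes at $\tau_1$ and $\tau_2$, is positive between them, and is negative elsewhere on $[0,1]$. By Lemma 4(a), its product with $D$ is nonnegative, so

$$B_1d_j\ge B_0d_0+d_k.$$

As $d_0>0$, it follows that $d_j\le0$ implies $d_k<0$ for all $k>j$. By Lemma 4(c), $d_k<0$ for large $k$.

Let $j$ be the first index with $d_j\le0$. The integral in (2), divided by $\lambda^j$, equals

$$\sum_{k\ge0}\frac{\mathbb E[R^{k+1}]}{k!}\,d_k\lambda^{k-j}.$$

Every term is nonincreasing in $\lambda>0$, and the sum decreases strictly from $+\infty$ to $-\infty$. This gives a unique crossing $\gamma^*$.

It remains to prove that (2) is positive at $\lambda^2=20$, and that its integral with respect to $d\gamma=\lambda\,d\lambda$ is positive. Define

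$$k_1(t)=\frac{400t^4+120t^2+3}{243.64}\exp(10t^2-6.4),\qquad k_2(t)=\frac{1+4t^2}{3.56}\left(\frac{0.36}{1-t^2}\right)^{7/2}.$$

By (3) and the Gaussian moments of orders 2, 4, and 6,

$$K(\sqrt{20}\,t)=C_1\big(k_1(t)-\epsilon_1(t)\big),$$

$$\int_0^\infty\lambda^2\exp(-\lambda^2/2)K(\lambda t)\,d\lambda=C_2\big(k_2(t)-\epsilon_2(t)\big),$$

where $C_1=243.64\sqrt{\pi/2}\exp(6.4)$ and $C_2=\frac{3\pi}2\cdot3.56/0.6^7$. The remainders satisfy $0\le C_1\epsilon_1\le K(0)$ and $0\le C_2\epsilon_2\le3\pi/4$, so $0\le\epsilon_i<0.004$. Since $D$ vanishes near $t=1$, the order of integration in (12) may be exchanged. It thus suffices to show that $\int(k_i-\epsilon_i)D\,dt>0$ for $i=1,2$.

Both $k_i$ have power series with nonnegative coefficients, so they are convex on $[0,1)$. At $t=0.8$, they have value 1 and slopes $\sigma_1\approx20.1504$ and $\sigma_2\approx17.3533$. Write

$$k_i(t)=1+\sigma_i(t-0.8)+\varphi_i(t).$$

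Then $\varphi_i\ge0$, and $\varphi_i$ decreases before 0.8 and increases after it. With $D_\pm=(\pm D)_+$,

$$\int(k_i-\epsilon_i)D\,dt\ge\big[\sigma_id_1-(0.8\sigma_i-1)d_0\big]-\int\varphi_iD_-\,dt-0.004\int D_+\,dt.\tag{13}$$

By Lemma 2, the bracket exceeds $3.40\cdot10^{-4}$ for $i=1$ and $3.62\cdot10^{-4}$ for $i=2$.

By Lemma 4(b), $D_-$ is supported on two intervals. On $[t_{11},t_1]$, its integral is less than $2\cdot10^{-4}$, and the integral of $\varphi_iD_-$ is at most

$$\sum_{j=1}^{10}m_j\,\varphi_i(t_j)\,(t_j-t_{j+1}).$$

By Tab. IV, this sum is less than $2.66\cdot10^{-4}$ for $i=1$ and $3.11\cdot10^{-4}$ for $i=2$. On $[0.706,0.772]$, the integral of $D_-$ is less than $0.218\cdot10^{-4}$, and $\varphi_i\le\varphi_i(0.706)<1.1$. This interval therefore contributes less than $0.24\cdot10^{-4}$. Finally,

$$\int D_+\,dt=d_0+\int D_-\,dt<7.3\cdot10^{-4}.$$

In units of $10^{-4}$, the right-hand side of (13) thus exceeds

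$$3.40-2.66-0.24-0.03>0\quad(i=1),\qquad3.62-3.11-0.24-0.03>0\quad(i=2).$$

The first inequality gives $\gamma^*>10$, and the second gives (12). □

In terms of bit energy, the range $\gamma\le10$ includes all $E_b/N_0\le3.38$ dB.

Suppose next that the channel gain is random, constant over each four-dimensional symbol, and known to the receiver. The SEP is then the average of $P(\gamma)$ over the instantaneous SNR.

*Theorem 2:* If the instantaneous SNR has a nonincreasing probability density on $(0,\infty)$, then $\mathcal C$ has a strictly lower average SEP than the 24-cell. In particular, this holds at every average SNR in Rayleigh fading and in Nakagami-$m$ fading with $m\le1$.

*Proof:* Let $\nu$ be the density. Then

$$\int(P_{24}-P_{\mathcal C})\,\nu\,d\gamma=\int(P_{24}-P_{\mathcal C})\big(\nu-\nu(\gamma^*)\big)\,d\gamma+\nu(\gamma^*)\int(P_{24}-P_{\mathcal C})\,d\gamma.$$

By Theorem 1, the first integrand on the right is nonnegative. If $\nu(\gamma^*)>0$, the second term is positive by (12). Otherwise $\gamma<\gamma^*$ almost surely, and the first term is positive. In the fading models mentioned, $\nu$ is a gamma density with shape parameter at most 1, which is decreasing. □

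## VII. OPTIMAL CONSTELLATIONS

The results above have three consequences for the best choice of 24 unit vectors in $\mathbb R^4$. The mean width of the convex hull of $\mathcal X$ is $2\,\mathbb Eh(U)$, and the mean squared error in quantizing $U$ to $\mathcal X$ is $2-2\,\mathbb Eh(U)$. By (1),

$$24(1-P)=1+\lambda K(0)\,\mathbb Eh(U)+O(\lambda^2).$$

As $\gamma\to0$, the energy gain of $\mathcal X$ over the 24-cell at equal SEP therefore tends to

$$G_0(\mathcal X)=\left(\frac{\mathbb Eh_{\mathcal X}(U)}{\mathbb Eh_{24}(U)}\right)^2.$$

*Theorem 3:* Among sets of 24 unit vectors in $\mathbb R^4$:

(a) None minimizes the SEP on the AWGN channel for all $\gamma>0$.

(b) The 24-cell neither maximizes the mean width nor minimizes the mean squared quantization error.

(c) The supremum of $G_0$ lies between 0.0048 dB and 0.036 dB.

*Proof:* By the theorem of [3] quoted in Sec. I, a constellation that is not a 24-cell has minimum distance $d<1$. Its SEP is at least $Q(d\lambda/2)/24$, where $Q$ is the Gaussian tail function. For large $\lambda$, this exceeds the union bound $8Q(\lambda/2)$ on $P_{24}$. The 24-cell itself is excluded by Theorem 1, which proves (a).

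By (5), $\mathbb Eh_{24}(U)\approx0.89371$, and by Lemma 2 the value for $\mathcal C$ is larger by more than $4.99\cdot10^{-4}$. This proves (b) and the lower bound in (c).

The upper bound is the low-SNR form of Shannon's cone bound [12]. A cap of radius $r$ covers the fraction $(2r-\sin2r)/(2\pi)$ of the sphere, so every constellation satisfies

$$\mu(\cos r)\le\min\Big\{1,\frac{12}\pi(2r-\sin2r)\Big\}.$$

The two terms agree at $r_0\approx0.59513$, and integration gives

$$\mathbb Eh(U)\le\int_0^1\mu(t)\,dt\le\frac{16}\pi\sin^3r_0<0.8974.$$

Hence $G_0$ is less than 0.036 dB. □

At low SNR, $\mathcal C$ thus closes more than an eighth of the gap in decibels between the 24-cell and the cone bound. We do not claim that $\mathcal C$ is optimal, and the value $s=9/16$ was chosen for convenience. Whether the best constellations at low SNR belong to the family $C_\theta$ is a question that we leave open.

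## REFERENCES

[1] L. H. Zetterberg and H. Brändström, "Codes for combined phase and amplitude modulated signals in a four-dimensional space," *IEEE Trans. Commun.*, vol. 25, 1977.

[2] E. Agrell and M. Karlsson, "On the symbol error probability of regular polytopes," arXiv:1003.1257, 2010.

[3] D. de Laat, N. Leijenhorst, and W. de Muinck Keizer, "Optimality and uniqueness of the $D_4$ root system," arXiv:2404.18794, 2024.

[4] L. Fejes Tóth, *Regular Figures*. Pergamon, 1964.

[5] H. J. Landau and D. Slepian, "On the optimality of the regular simplex code," *Bell Syst. Tech. J.*, vol. 45, 1966.

[6] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

[7] H. Cohn, J. H. Conway, N. D. Elkies, and A. Kumar, "The $D_4$ root system is not universally optimal," *Exp. Math.*, vol. 16, pp. 313–320, 2007.

[8] N. Zlatanov, "Beyond minimum distance: The optimal leading coefficient in the high-SNR error-probability expansion for AWGN spherical codes," arXiv:2608.25805, 2026.

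[9] A. V. Balakrishnan, "A contribution to the sphere-packing problem of communication theory," *J. Math. Anal. Appl.*, vol. 3, 1961.

[10] V. N. Sudakov, "Gaussian random processes and measures of solid angles in Hilbert space," *Soviet Math. Dokl.*, vol. 12, 1971.

[11] H. S. M. Coxeter, *Regular Polytopes*, 3rd ed. Dover, 1973.

[12] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.
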